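\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Conditions for the Quantum Data Processing Inequality for a Generalization of R\'{e}nyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the deformed exponential functions $\varphi$ whose generalized R\'{e}nyi divergence, quantized on matrix algebras in the manner of Petz, satisfies the data processing inequality. The order lies in $(0,1)$, the normalizing function $u_0$ is constant, and the underlying measure is replaced by a positive definite matrix which passes through the channel together with the states. The inequality holds if, and only if, $\varphi^{-1}$ maps the upper half-plane conformally onto a convex domain. The same condition characterizes the $\varphi$-mixtures that have an order-preserving extension to non-commuting matrices. It also implies that $A\mapsto\Tr\varphi(H+\varphi^{-1}(A))$ is concave for every $H\geq0$. Lieb's concavity theorem is the case of a strip.
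\end{abstract}

\section{Introduction}

A divergence quantifies how well two distributions can be told apart, so it should not grow when both are sent through the same noisy channel. This requirement is the data processing inequality. The R\'{e}nyi divergence \cite{Renyi,Erven}, which we normalize as
\[
\mathcal{D}^{(\alpha)}(p\parallel q)=-\frac{1}{\alpha(1-\alpha)}\log\int_T p^{\alpha}q^{1-\alpha}d\mu,\qquad\alpha\in(0,1),
\]
satisfies it by Jensen's inequality. For density matrices the property lies much deeper. It goes back to Lieb's theorems \cite{Lieb} that the maps
\[
(A,B)\mapsto\Tr K^{*}A^{\alpha}KB^{1-\alpha}\qquad\text{and}\qquad A\mapsto\Tr\exp(H+\log A)
\]
are concave. In the form given by Uhlmann \cite{Uhlmann} and Petz \cite{Petz}, it says that no quantum channel decreases $\Tr\rho^{\alpha}\sigma^{1-\alpha}$.

Naudts \cite{Naudts} proposed replacing the exponential by more flexible functions. Following \cite{Vigelis2013,Vigelis2020}, we call $\varphi\colon\mathbb{R}\to[0,\infty)$ a \textit{deformed exponential} if it is convex, tends to $0$ at $-\infty$, and tends to $\infty$ at $\infty$. Put $a_\varphi=\inf\{u:\varphi(u)>0\}$. Throughout,
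\[
f=\varphi^{-1}\colon(0,\infty)\to(a_\varphi,\infty)
\]
denotes the inverse function, which is concave, increasing and unbounded above. De Souza, Vigelis and Cavalcante \cite{Souza} generalized the R\'{e}nyi divergence to $\kappa/(\alpha(1-\alpha))$, where $\kappa\geq0$ solves
\begin{equation}
\int_T\varphi\bigl(\alpha f(p)+(1-\alpha)f(q)+\kappa u_0\bigr)d\mu=1\label{eq:classical}
\end{equation}
and $u_0$ is a positive function. Vigelis, de Andrade and Cavalcante \cite{Vigelis2020} asked when some $u_0$ makes this equation solvable for all $p$ and $q$. For the counting measure one always exists. For a non-atomic measure one exists exactly when
\begin{equation}
\limsup_{u\to\infty}\frac{\varphi(u)}{\varphi(u-\lambda_0)}<\infty\qquad\text{for some }\lambda_0>0.\label{eq:growth}
\end{equation}
Their paper ends by pointing to the quantum case, where a deformed relative entropy had been proposed in \cite{Andrade}.

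For matrices the existence of $\kappa$ is immediate, and the question becomes which $\varphi$ yield a quantity that obeys data processing. In the commutative setting, it was shown in \cite{VigelisProp} that the associated relative entropy is jointly convex if $-f'/f''$ is concave. In the quantum setting, Lieb's second theorem was extended to power functions, that is, to Tsallis exponentials, by Epstein \cite{Epstein}, Carlen and Lieb \cite{CarlenLieb}, and Hansen \cite{Hansen2015}. We know of no such result for other deformed exponentials, apart from affine changes of these. The closest general statement that we know is a sufficient condition of Hansen and Zhang \cite{HansenZhang} for the joint convexity of matrix Bregman divergences.

In this paper we answer the question for the Petz quantization of \eqref{eq:classical} with $u_0=1$, assuming no smoothness of $\varphi$. The data processing inequality holds if, and only if, $f$ is a conformal map of the upper half-plane onto a convex domain (Theorem~\ref{thm:main}). The exponential corresponds to a strip and the Tsallis exponentials to sectors. These are the simplest members of an infinite-dimensional family, and for every member we also prove the analogue of Lieb's second theorem (Theorem~\ref{thm:lieb}).

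The proofs rest on a representation of $(f(y)-f(x))/f'(x)$ as an average of M\"{o}bius functions of $y$. For fixed $x$, a representation of this kind is due to Brickman, MacGregor and Wilken \cite{BMW}. We show that, if the weights come from a Dirichlet process, the dependence on $x$ is through an operator monotone function. This gives an order-preserving matrix differential equation, whose flow extends the \textit{$\varphi$-mixture} $\varphi(\alpha f(p)+(1-\alpha)f(q))$ to non-commuting matrices. Such extensions are known for homogeneous means, from the work of Kubo and Ando \cite{KuboAndo} and of Lim and P\'{a}lfia \cite{LimPalfia}, who also used flows for the geometric mean \cite{LimPalfiaFlow}. Our means are in general not homogeneous. The link between monotonicity on commuting pairs and analytic continuation in two variables was found by Agler, McCarthy and Young \cite{AMY}.

We now give the definitions. Let $\PP_n$ be the set of positive definite $n\times n$ complex matrices. A \textit{triple} $(\rho,\sigma,\mu)$ consists of elements of $\PP_n$ with $\Tr\rho=\Tr\sigma=1$. The matrix $\mu$ plays the role of the underlying measure. We call the triple \textit{admissible} if $\sigma$ commutes with $\mu$, as happens for $\mu=I$ or $\mu=\sigma$. No condition is placed on $\rho$. For an admissible triple, take orthonormal bases with $\rho e_i=\rho_ie_i$, $\sigma v_j=\sigma_jv_j$ and $\mu v_j=\mu_jv_j$. For $\alpha\in(0,1)$ and $k\geq0$, put
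\begin{equation}
G_k(\rho,\sigma,\mu)=\sum_{i,j}\varphi\Bigl(\alpha f\Bigl(\frac{\rho_i}{\mu_j}\Bigr)+(1-\alpha)f\Bigl(\frac{\sigma_j}{\mu_j}\Bigr)+k\Bigr)\,\mu_j|\langle e_i,v_j\rangle|^2.\label{eq:G}
\end{equation}
The sum depends only on the spectral projections. It is the integral in \eqref{eq:classical}, with $u_0=1$, for the Nussbaum--Szko\l{}a distributions \cite{NS} of $\rho$ and $\sigma$ and the measure $\mu_j|\langle e_i,v_j\rangle|^2$. By convexity $G_0\leq1$, and $G_k$ increases continuously and strictly to $\infty$. Hence $G_\kappa=1$ for a unique $\kappa\geq0$, and we set
\begin{equation}
\mathcal{D}_\varphi^{(\alpha)}(\rho\parallel\sigma;\mu)=\frac{\kappa}{\alpha(1-\alpha)}.\label{eq:D}
\end{equation}
Diagonal matrices give back the divergence of \cite{Souza}. The choice $\varphi=\exp$ gives Petz's quantity $\kappa=-\log\Tr\rho^\alpha\sigma^{1-\alpha}$, whatever $\mu$ is.

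A \textit{channel} is a completely positive, trace-preserving map $\Lambda$ between matrix algebras. After restricting the output space, we may and do assume that it preserves positive definiteness. Already in the classical case the output of a channel needs an underlying measure, and the natural choice is the image of $\mu$. The data processing inequality therefore reads
\begin{equation}
\mathcal{D}_\varphi^{(\alpha)}(\Lambda\rho\parallel\Lambda\sigma;\Lambda\mu)\leq\mathcal{D}_\varphi^{(\alpha)}(\rho\parallel\sigma;\mu).\label{eq:DPI}
\end{equation}

\section{Data Processing Conditions}

Let $\HH$ be the open upper half-plane. A \textit{Stieltjes function} is a finite-valued function on $(0,\infty)$ of the form
\begin{equation}
s(x)=b+\int_{[0,\infty)}\frac{\nu(dt)}{x+t},\label{eq:stieltjes}
\end{equation}
with $b\geq0$ and $\nu$ a non-negative measure. Our main result is the following.

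\begin{thm}\label{thm:main}
Let $\varphi$ be a deformed exponential, and fix $\alpha\in(0,1)$. The following statements are equivalent.
\begin{itemize}
\item[(a)] Inequality \eqref{eq:DPI} holds, in all dimensions, for every channel and every admissible triple whose image is admissible.
\item[(b)] The divergence $\mathcal{D}_\varphi^{(\alpha)}$ can be extended to all triples so that \eqref{eq:DPI} holds for every channel and every triple.
\item[(c)] For each $n$ there is a map $M\colon\PP_n\times\PP_n\to\PP_n$, non-decreasing in each variable, such that $M(A,B)=\varphi(\alpha f(A)+(1-\alpha)f(B))$ whenever $AB=BA$.
\item[(d)] The function $f$ has a holomorphic extension to $\mathbb{C}\setminus(-\infty,0]$ which maps $\HH$ one-to-one onto a convex domain.
\item[(e)] The function $f$ is twice continuously differentiable, and $-f''/f'$ is a Stieltjes function.
\end{itemize}
\end{thm}

Since (d) does not involve $\alpha$, data processing at one order implies it at all orders in $(0,1)$. We will use three standard facts.
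\begin{itemize}
\item[(F1)] For a continuous $g\colon(0,\infty)\to(0,\infty)$, these properties are equivalent: $g$ is operator monotone; $g$ is operator concave; $xg(1/x)$ is operator monotone; $g(x)/x$ is Stieltjes; $1/g$ is Stieltjes; $g$ extends holomorphically to $\mathbb{C}\setminus(-\infty,0]$ with $\im g\geq0$ on $\HH$. Finite pointwise limits of Stieltjes functions are Stieltjes. See \cite[Ch.~V]{Bhatia} and \cite[Chs.~2, 6, 7, 12]{SSV}.
\item[(F2)] For such $g$, and $X,W\in\PP_n$, put
\[
g_W(X)=W^{1/2}g(W^{-1/2}XW^{-1/2})W^{1/2}.
\]
If $X',W'\in\PP_m$ and $T$ is an $n\times m$ matrix with $T^*XT\leq X'$ and $T^*WT\leq W'$, then $T^*g_W(X)T\leq g_{W'}(X')$ \cite{Hansen1980,KuboAndo}.
\item[(F3)] The adjoint of a channel satisfies $\Lambda^*(I)=I$ and $\Lambda^*(Z)^*\Lambda^*(Z)\leq\Lambda^*(Z^*Z)$. If the channel is unital and $g$ is as in (F1), then $\Lambda(g(X))\leq g(\Lambda X)$ \cite{Choi}.
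\end{itemize}
By (F1), statement (e) says that either $f$ is affine or $-f'/f''$ is operator concave. It is thus the operator version of the classical condition in \cite{VigelisProp}. We first relate it to (d).

\begin{lem}\label{lem:convex}
Statements \textup{(d)} and \textup{(e)} are equivalent. If they hold, then
\begin{equation}
-\frac{f''(x)}{f'(x)}=\int_{[0,\infty)}\frac{\beta(dt)}{x+t}\label{eq:beta}
\end{equation}
for a non-negative measure $\beta$ of total mass $|\beta|\leq1$. Moreover, the functions $\chi=1/f'$ and $g_k(x)=\varphi(f(x)+k)$, $k\geq0$, are then operator monotone.
\end{lem}

\begin{proof}
Suppose that $s=-f''/f'$ has the form \eqref{eq:stieltjes}. If $b>0$ or $|\nu|>1$, there is $\varepsilon>0$ with $xs(x)\geq1+\varepsilon$ for large $x$. Then $f'(x)=O(x^{-1-\varepsilon})$ and $f$ is bounded above, which is impossible. So (e) implies \eqref{eq:beta}.

A non-constant holomorphic function $F$ on the unit disc is one-to-one with convex image if, and only if,
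\[
\frac{F''(\zeta)}{F'(\zeta)}=\int\frac{\eta}{1-\eta\zeta}\,\gamma(d\eta)
\]
for a non-negative measure $\gamma$ of mass $2$ on the unit circle. This is Study's criterion $\re(1+\zeta F''/F')>0$ combined with the Herglotz formula \cite{Duren}. Substitute $\zeta=(z-i)/(z+i)$ and $t=i(1+\eta)/(1-\eta)$. For $f(z)=F(\zeta)$ the criterion becomes
\[
-\frac{f''(z)}{f'(z)}=\int_{\mathbb{R}}\frac{\beta(dt)}{z+t},\qquad|\beta|\leq2,
\]
where the missing mass is $\gamma(\{1\})$. Hence \eqref{eq:beta}, integrated on the slit plane, gives (d). Conversely, under (d) the function $f''/f'$ is analytic and real on $(0,\infty)$. Stieltjes inversion gives $\beta((-\infty,0))=0$, and (e) follows.

For $z\in\HH$ we have $\arg\chi(z)=\int\arg(z+t)\beta(dt)\in[0,\pi]$, so $\chi$ is operator monotone. The domain $f(\HH)$ is convex and its closure contains the half-line $(a_\varphi,\infty)$. Therefore $f(\HH)+k\subseteq f(\HH)$, and $f^{-1}(f(z)+k)$ maps $\HH$ into itself. As $f'>0$ on $(0,\infty)$, this map continues analytically across $(0,\infty)$, where it equals $g_k$. Now apply (F1).
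\end{proof}

By \eqref{eq:beta}, the function $xf'(x)$ is non-decreasing. So $\varphi'/\varphi$ is non-increasing on $(a_\varphi,\infty)$, and the existence condition \eqref{eq:growth} is a consequence of data processing.

\begin{example}
The measure $\beta=\delta_0$ gives the exponential. The measure $q\delta_0$, with $0\leq q<1$, gives the Tsallis exponential $[1+(1-q)u]_+^{1/(1-q)}$. Finitely supported measures give Schwarz--Christoffel maps. For instance, $\frac12(\delta_0+\delta_1)$ gives a half-strip and $\varphi(u)=\sinh^2(u_+)$.

The crossover equation $\varphi'=b\varphi^q+c\varphi^r$ of \cite{TBM} provides further examples when $b,c>0$ and $0\leq q<r\leq1$. Indeed, with $d=r-q$,
\[
-\frac{f''(x)}{f'(x)}=\frac qx+\frac{d}{x+(b/c)x^{1-d}},
\]
which is Stieltjes by (F1). This covers $\varphi(u)=(e^u-1)_+^{s}$ for every $s\geq1$.
\end{example}

\begin{example}
In \eqref{eq:beta} we have $-xf''(x)/f'(x)\to\beta(\{0\})$ as $x\downarrow0$. Unless $\beta=\delta_0$, it follows that $f'$ is integrable at $0$ and $a_\varphi>-\infty$. Thus the only strictly positive deformed exponentials satisfying (a) are $Ce^{\lambda u}$. In particular, the Kaniadakis exponential with non-zero parameter fails (a).

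Now let $\varphi(u)=u_+^2/4$ for $u\leq2$ and $\varphi(u)=2e^{(u-2)/2}-1$ for $u\geq2$. Then $-f'/f''=\min\{2x,x+1\}$ is concave, so the classical condition holds. Since $f$ is not analytic, (a) fails.
\end{example}

\subsection{Necessity}

\begin{prop}\label{prop:necessity}
Each of the statements \textup{(a)} and \textup{(c)} implies \textup{(e)}.
\end{prop}

Both implications pass through the restrictions of the $\varphi$-mixture to rays,
\[
m_\lambda(x)=\varphi\bigl(\alpha f(\lambda x)+(1-\alpha)f(x)\bigr),\qquad\lambda>0.
\]

\begin{lem}\label{lem:rays}
If $m_\lambda$ is operator monotone for every $\lambda>0$, then \textup{(e)} holds.
\end{lem}

\begin{proof}
Put $c_\lambda=\alpha\lambda+1-\alpha$. The function $m_\lambda(x)/x$ is Stieltjes by (F1), and it is at most $c_\lambda$ because $\varphi$ is convex. If a Stieltjes function $s$ is bounded by $c$, then $\nu(\{0\})=0$ and
\[
\frac{c-s(x)}{x}=\frac{c-s(0+)}{x}+\int\frac{\nu(dt)}{t(x+t)}
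\]
is again Stieltjes. Consequently
\[
s_\lambda(x)=\frac{2\,(c_\lambda x-m_\lambda(x))}{\alpha(1-\alpha)(\lambda-1)^2x^2}
\]
is a Stieltjes function for each $\lambda\neq1$.

Being concave, $f$ has a second-order Taylor expansion at almost every $x$. At such a point, as $\lambda\to1$,
\begin{align*}
f(c_\lambda x)-f(m_\lambda(x))&=f(c_\lambda x)-\alpha f(\lambda x)-(1-\alpha)f(x)\\
&=-\tfrac12\alpha(1-\alpha)(\lambda-1)^2x^2\bigl(f''(x)+o(1)\bigr).
\end{align*}
By concavity, the left side also equals $(f'(x)+o(1))(c_\lambda x-m_\lambda(x))$. Hence $s_\lambda\to-f''/f'$ almost everywhere.

Each $s_\lambda$ is non-increasing, and $xs_\lambda(x)$ is non-decreasing. Convergence at one point therefore makes the $s_\lambda$ uniformly bounded on compact intervals, for $\lambda$ near $1$. By Helly's theorem and (F1), there is a Stieltjes function $s$ with $-f''/f'=s$ almost everywhere.

It remains to exclude a singular part of $f''$. Fix a compact interval $J\subset(0,\infty)$. The uniform bound and the local Lipschitz continuity of $f$ give a constant $C$ such that
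\[
f(\alpha y+(1-\alpha)x)-\alpha f(y)-(1-\alpha)f(x)\leq C\alpha(1-\alpha)(y-x)^2
\]
for all sufficiently close $x,y\in J$. So the continuous function $f(x)+Cx^2$ satisfies Jensen's inequality with weight $\alpha$ locally, and hence is convex on $J$. Since $f$ is concave, $f'$ exists and is locally Lipschitz. Thus $\log f'$ is locally absolutely continuous with derivative $-s$, which proves (e).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessity}]
Under (c) we have $m_\lambda(B)=M(\lambda B,B)$, so Lemma~\ref{lem:rays} applies.

Assume (a). If $f$ is affine, then (e) holds. Otherwise choose $x_0<y_0$ such that $f$ is not affine on $[x_0,y_0]$, and put
\[
d_k(x,y)=\alpha x+(1-\alpha)y-\varphi(\alpha f(x)+(1-\alpha)f(y)+k).
\]
For all small $k>0$, the numbers $d_k(x_0,y_0)$ and $d_k(y_0,x_0)$ are positive, while $d_k(1,1)$ is negative. Every vector in $\mathbb{R}^2$ is then a combination, with strictly positive coefficients, of
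\begin{equation}
(x_0-y_0,\,d_k(x_0,y_0)),\qquad(y_0-x_0,\,d_k(y_0,x_0)),\qquad(0,\,d_k(1,1)).\label{eq:vectors}
\end{equation}

Formula \eqref{eq:G} makes sense without normalizing the traces. It is additive over direct sums and homogeneous of degree one. Fix $\lambda>0$, a unit vector $v\in\mathbb{C}^n$, and $W_1,W_2\in\PP_n$. With $A=I+(\lambda-1)vv^*$, define
\begin{align*}
\rho&=c\,\bigl(A\oplus A\oplus\diag(w_1x_0,w_2y_0,w_3)\bigr),\\
\sigma&=c\,\bigl(I\oplus I\oplus\diag(w_1y_0,w_2x_0,w_3)\bigr),\\
\mu&=c\,\bigl(W_1\oplus W_2\oplus\diag(w_1,w_2,w_3)\bigr).
\end{align*}
The last three coordinates contribute the vectors \eqref{eq:vectors}, with coefficients $cw_1,cw_2,cw_3$, to
\[
\bigl(\Tr\rho-\Tr\sigma,\ \alpha\Tr\rho+(1-\alpha)\Tr\sigma-G_k(\rho,\sigma,\mu)\bigr).
\]
We can therefore choose $w_1,w_2,w_3>0$, and then $c>0$, so that $\Tr\rho=\Tr\sigma=G_k(\rho,\sigma,\mu)=1$. This is an admissible triple with $\kappa=k$.

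Let $U$ be the unitary that exchanges the first two blocks, and let $\Lambda(Z)=\frac12(Z+UZU^*)$. This channel fixes $\rho$ and $\sigma$, and replaces $W_1$ and $W_2$ by their average. The image is admissible, so (a) gives $G_k(\Lambda\rho,\Lambda\sigma,\Lambda\mu)\geq1$. Cancelling the last three coordinates, we obtain
\[
2G_k\bigl(A,I,\tfrac12(W_1+W_2)\bigr)\geq G_k(A,I,W_1)+G_k(A,I,W_2).
\]
By continuity this also holds for $k=0$. From \eqref{eq:G},
\[
G_0(A,I,W)=n-1+\langle v,h(W)v\rangle,\qquad h(x)=x\,m_\lambda(1/x).
\]
Hence $h$ is operator concave. By (F1), $m_\lambda$ is operator monotone, and Lemma~\ref{lem:rays} gives (e).
\end{proof}

\subsection{Sufficiency}

In this subsection we assume (e). We construct a non-commutative $\varphi$-mixture of two matrices $A$ and $B$, relative to a third matrix $W$.

\begin{prop}\label{prop:mixture}
There are maps $M_k\colon\PP_n^3\to\PP_n$, defined for all $n$ and all $k\geq0$, with the following properties.
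\begin{itemize}
\item[(i)] If $A$, $B$ and $W$ commute, then
\[
M_k(A,B,W)=W\varphi\bigl(\alpha f(W^{-1}A)+(1-\alpha)f(W^{-1}B)+kI\bigr).
\]
\item[(ii)] If $T$ is a rectangular matrix with $T^*AT\leq A'$, $T^*BT\leq B'$ and $T^*WT\leq W'$, then $T^*M_k(A,B,W)T\leq M_k(A',B',W')$.
\item[(iii)] We have $M_0(A,B,W)\leq\alpha A+(1-\alpha)B$. For $v\neq0$, the function $k\mapsto\langle v,M_k(A,B,W)v\rangle$ increases continuously and strictly to $\infty$.
\end{itemize}
\end{prop}

The construction uses two lemmas. If $\beta=0$ in \eqref{eq:beta}, then $f$ is affine, and all the arguments below hold with the expectations omitted. So we suppose that $\beta\neq0$.

\begin{lem}\label{lem:rep}
There is a random operator monotone function $\omega\colon(0,\infty)\to(0,\infty)$ such that
\begin{equation}
\frac{f(y)-f(x)}{f'(x)}=y-x-\EE\,\frac{(y-x)^2}{y+\omega(x)},\qquad\text{for all }x,y>0.\label{eq:rep}
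\end{equation}
\end{lem}

\begin{proof}
The measure $\widetilde\beta=\beta+(2-|\beta|)\delta_\infty$ on $[0,\infty]$ has mass $2$. Let $\Pi$ be a Dirichlet process with parameter $\widetilde\beta$ \cite{Ferguson}. This is a random probability measure whose masses on a finite measurable partition $\{E_j\}$ have the Dirichlet distribution with parameters $\widetilde\beta(E_j)$. For positive measurable $h$ with $h$ and $1/h$ bounded,
\begin{equation}
\EE\Bigl(\int h\,d\Pi\Bigr)^{-2}=\exp\Bigl(-\int\log h\,d\widetilde\beta\Bigr).\label{eq:CR}
\end{equation}
This is the identity of Cifarelli and Regazzini \cite{CR}. For simple $h$ it is the classical Dirichlet integral, and the general case follows by uniform approximation. Define
\[
S(z)=\int_{[0,\infty)}\frac{\Pi(dt)}{z+t},\qquad\omega(z)=\frac1{S(z)}-z.
\]
Almost surely $0<\Pi([0,\infty))<1$. Then $0<S(x)<1/x$, so $\omega(x)>0$ for $x>0$. For $z\in\HH$ we have $\im S(z)<0$, and the Cauchy--Schwarz inequality gives
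\[
\im\frac1{S(z)}=\frac{\im z}{|S(z)|^2}\int_{[0,\infty)}\frac{\Pi(dt)}{|z+t|^2}\geq\im z.
\]
By (F1), $\omega$ is operator monotone.

Take $h(t)=(y+t)/(x+t)$ and $h(\infty)=1$ in \eqref{eq:CR}. In view of \eqref{eq:beta}, we get
\[
\frac{f'(y)}{f'(x)}=\EE\bigl(1+(y-x)S(x)\bigr)^{-2}.
\]
Integration in $y$, starting from $x$, yields
\[
\frac{f(y)-f(x)}{f'(x)}=\EE\,\frac{y-x}{1+(y-x)S(x)}=y-x-\EE\,\frac{(y-x)^2}{y-x+1/S(x)},
\]
which is \eqref{eq:rep}.
\end{proof}

For $A,W\in\PP_n$, formula \eqref{eq:rep} suggests the vector field
\begin{equation}
F_{A,W}(X)=A-X-(A-X)\,\EE\bigl[(A+\omega_W(X))^{-1}\bigr](A-X)\label{eq:field}
\end{equation}
on $\PP_n$. The map $X\mapsto(A+\omega_W(X))^{-1}$ is convex, because $\omega$ is operator concave and inversion is convex and decreasing. Its values lie between $0$ and $A^{-1}$. So its expectation is bounded and convex, and $F_{A,W}$ is locally Lipschitz.

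\begin{lem}\label{lem:comparison}
Let $T^*AT\leq A'$ and $T^*WT\leq W'$. Let $X(t)$ and $Y(t)$ be positive definite solutions of $\dot X=F_{A,W}(X)$ and $\dot Y=F_{A',W'}(Y)$ on $[0,t_1]$. If $T^*X(0)T\leq Y(0)$, then $T^*X(t)T\leq Y(t)$ on $[0,t_1]$.
\end{lem}

\begin{proof}
Completing the square in $z$, we find
\begin{equation}
\langle v,F_{A,W}(X)v\rangle=\EE\min_z\Bigl\{\langle v-z,A(v-z)\rangle+\langle z,\omega_W(X)z\rangle+\re\langle2z-v,Xv\rangle\Bigr\}.\label{eq:min}
\end{equation}
Suppose that $T^*XT\leq Y$ and $(Y-T^*XT)v=0$. Compare the expression in braces for $(A',W',Y,v,z)$ with the one for $(A,W,X,Tv,Tz)$. The first term of the former is at least as large, by hypothesis. So is the second, by (F2). The third terms are equal, because $Yv=T^*XTv$. Therefore
\begin{equation}
\langle v,F_{A',W'}(Y)v\rangle\geq\langle Tv,F_{A,W}(X)Tv\rangle.\label{eq:quasi}
\end{equation}

Let $L$ be a Lipschitz constant of $F_{A',W'}$, in operator norm, on the compact set $\{Y(t)+rI:0\leq t\leq t_1,\ 0\leq r\leq1\}$. For small $\varepsilon>0$, the curve $Y_\varepsilon(t)=Y(t)+\varepsilon e^{(L+1)t}I$ satisfies $\dot Y_\varepsilon\geq F_{A',W'}(Y_\varepsilon)+\varepsilon I$. The matrix $N(t)=Y_\varepsilon(t)-T^*X(t)T$ is positive definite at $t=0$. Suppose that it first becomes singular at $t_0$, with unit null vector $v$. Then $\langle v,\dot N(t_0)v\rangle\leq0$, whereas \eqref{eq:quasi} gives $\langle v,\dot N(t_0)v\rangle\geq\varepsilon$. So $N$ stays positive definite, and we let $\varepsilon\downarrow0$.
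\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixture}]
Let $X(t)$ solve $\dot X=F_{A,W}(X)$ with $X(0)=B$. Since $F_{A,W}(X)\leq A-X$,
\begin{equation}
X(t)\leq(1-e^{-t})A+e^{-t}B.\label{eq:upper}
\end{equation}
Choose $c>0$ with $cW\leq A$ and $cW\leq B$. The constant $cW$ is a solution for the field $F_{cW,W}$, so Lemma~\ref{lem:comparison} gives $X(t)\geq cW$. Thus $X(t)$ stays in a compact subset of $\PP_n$ and exists for all $t\geq0$. With $g_k$ as in Lemma~\ref{lem:convex}, define
\[
M_k(A,B,W)=(g_k)_W\bigl(X(t_\alpha)\bigr),\qquad t_\alpha=-\log(1-\alpha).
\]
Property (ii) follows from Lemma~\ref{lem:comparison} and (F2). Property (iii) follows from \eqref{eq:upper} and the definition of $g_k$.

For (i), diagonalize $A$, $B$ and $W$ together. The field \eqref{eq:field} preserves diagonal matrices. Let $x(t)$ and $y$ be corresponding diagonal entries of $W^{-1}X(t)$ and $W^{-1}A$. By \eqref{eq:rep}, $\dot x=(f(y)-f(x))/f'(x)$. Hence
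\[
f(x(t))=(1-e^{-t})f(y)+e^{-t}f(x(0)),
\]
and (i) follows at $t=t_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (b) implies (a). By Lemma~\ref{lem:convex} and Proposition~\ref{prop:necessity}, it remains to derive (b) and (c) from (e). For (c), take $M(A,B)=M_0(A,B,I)$.

For (b), we follow the method of Uhlmann \cite{Uhlmann} and Petz \cite{Petz}. Give the $n\times n$ matrices the inner product $\Tr Z_1^*Z_2$. Let $L_A$ and $R_A$ be left and right multiplication by $A\in\PP_n$, which are positive definite operators on this space. For an arbitrary triple, put
\begin{equation}
G_k(\rho,\sigma,\mu)=\bigl\langle I,M_k(L_\rho,R_\sigma,R_\mu)I\bigr\rangle.\label{eq:extension}
\end{equation}
If the triple is admissible, the three operators commute and have joint eigenvectors $e_iv_j^*$. By Proposition~\ref{prop:mixture}(i), formula \eqref{eq:extension} then agrees with \eqref{eq:G}. In general, property (iii) gives $G_0\leq1$ and a unique $\kappa\geq0$ with $G_\kappa=1$. We define the extension by \eqref{eq:D}.

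Let $\Lambda$ be a channel and $T=\Lambda^*$. By (F3),
\[
\langle TZ,L_\rho TZ\rangle=\Tr\rho\,\Lambda^*(Z)\Lambda^*(Z)^*\leq\Tr\rho\,\Lambda^*(ZZ^*)=\langle Z,L_{\Lambda\rho}Z\rangle.
\]
So $T^*L_\rho T\leq L_{\Lambda\rho}$. In the same way, $T^*R_\sigma T\leq R_{\Lambda\sigma}$ and $T^*R_\mu T\leq R_{\Lambda\mu}$. Since $TI=I$, property (ii) gives $G_k(\rho,\sigma,\mu)\leq G_k(\Lambda\rho,\Lambda\sigma,\Lambda\mu)$ for every $k\geq0$. This implies \eqref{eq:DPI}.
\end{proof}

Unless $f$ is affine, the extension is strictly positive for $\rho\neq\sigma$. Indeed, measuring in an eigenbasis of $\rho-\sigma$ produces two distinct classical distributions. Their divergence is positive because $f''<0$, and \eqref{eq:DPI} applies.

\subsection{Tracial case}

When $\mu=I$, equation \eqref{eq:classical} has a second matrix reading, which allows any $u_0\in\PP_n$. For density matrices $\rho,\sigma\in\PP_n$, let $\kappa^\flat(\rho,\sigma,u_0)$ be the unique $\kappa\geq0$ with
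\[
\Tr\varphi\bigl(\alpha f(\rho)+(1-\alpha)f(\sigma)+\kappa u_0\bigr)=1.
\]
For $\varphi=\exp$ and $u_0=I$ this gives the log-Euclidean R\'{e}nyi divergence, whose properties depend on Lieb's second theorem. Lemma~\ref{lem:rep} extends that theorem as well.

\begin{thm}\label{thm:lieb}
Suppose that $\varphi$ satisfies the conditions of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] If $V$ is an $m\times n$ matrix with $V^*V=I$, and $H\geq0$ is $n\times n$, then $A\mapsto\Tr\varphi(H+V^*f(A)V)$ is concave on $\PP_m$.
\item[(ii)] If $\Lambda$ is a unital channel, then $\kappa^\flat(\Lambda\rho,\Lambda\sigma,u_0)\leq\kappa^\flat(\rho,\sigma,\Lambda^*u_0)$.
\end{itemize}
\end{thm}

Taking $A$ block diagonal in (i) shows that $\Tr\varphi(H+\sum_iK_i^*f(A_i)K_i)$ is jointly concave whenever $\sum_iK_i^*K_i=I$. The proof combines \eqref{eq:rep} with the variational argument of \cite{CarlenLieb,Tropp} and the quadratic forms of Lesniewski and Ruskai \cite{LR}.

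\begin{proof}
The spectrum of $\Theta=H+V^*f(A)V$ lies in $(a_\varphi,\infty)$. For $X\in\PP_n$, apply the tangent inequality $\varphi(\theta)\geq x+\chi(x)(\theta-f(x))$ to the eigenvalues of $\Theta$ and $X$. Summing, with the squared overlaps of the eigenvectors as weights, we get
\begin{equation}
\Tr\varphi(\Theta)\geq\Tr X+\Tr H\chi(X)+\Tr\chi(X)\bigl(V^*f(A)V-f(X)\bigr),\label{eq:klein}
\end{equation}
with equality for $X=\varphi(\Theta)$.

Take orthonormal bases with $Ae_i=y_ie_i$ and $Xv_j=x_jv_j$. By \eqref{eq:rep}, the last trace in \eqref{eq:klein} equals
\[
\sum_{i,j}\frac{f(y_i)-f(x_j)}{f'(x_j)}|\langle e_i,Vv_j\rangle|^2
=\Tr(V^*AV-X)-\EE\sum_{i,j}\frac{|\langle e_i,(AV-VX)v_j\rangle|^2}{y_i+\omega(x_j)}.
\]
The sum on the right is $Q(AV-VX;A,\omega(X))$, where
\[
Q(K;A,Y)=\max_Z\bigl\{2\re\Tr Z^*K-\Tr AZZ^*-\Tr YZ^*Z\bigr\}.
\]
We conclude that
\begin{equation}
\Tr\varphi(\Theta)=\Tr V^*AV+\max_{X\in\PP_n}\bigl\{\Tr H\chi(X)-\EE\,Q(AV-VX;A,\omega(X))\bigr\}.\label{eq:variational}
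\end{equation}
As a maximum of linear functions, $Q$ is jointly convex. It is also non-increasing in $Y$. Since $\omega$ and $\chi$ are operator concave, the expression in braces in \eqref{eq:variational} is jointly concave in $(A,X)$. Its maximum over $X$ is therefore concave in $A$, which proves (i).

For (ii), let $A=\rho\oplus\sigma$ and let $V$ have blocks $\sqrt\alpha\,I$ and $\sqrt{1-\alpha}\,I$. The quadratic term in \eqref{eq:variational} becomes
\[
\alpha Q(\rho-X;\rho,\omega(X))+(1-\alpha)Q(\sigma-X;\sigma,\omega(X)).
\]
For Hermitian $K$ and $B\in\PP_n$, fact (F3) gives
\[
Q(\Lambda K;\Lambda B,\omega(\Lambda X))\leq Q(\Lambda K;\Lambda B,\Lambda(\omega(X)))\leq Q(K;B,\omega(X)).
\]
For the second inequality, use $\Lambda^*(Z)$ as a test matrix on the right. Also $\Tr H\chi(\Lambda X)\geq\Tr\Lambda^*(H)\chi(X)$. Testing \eqref{eq:variational} with $\Lambda X$, we obtain
\[
\Tr\varphi\bigl(\alpha f(\Lambda\rho)+(1-\alpha)f(\Lambda\sigma)+H\bigr)\geq\Tr\varphi\bigl(\alpha f(\rho)+(1-\alpha)f(\sigma)+\Lambda^*H\bigr).
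\]
The choice $H=\kappa^\flat(\rho,\sigma,\Lambda^*u_0)\,u_0$ proves (ii).
\end{proof}

The proof of Proposition~\ref{prop:necessity} used a matrix $\mu$ that need not commute with $\rho$, so it gives no converse to Theorem~\ref{thm:lieb}. We do not prove that convexity of $f(\HH)$ is necessary for that theorem. For continuously differentiable $\varphi$, we can show that $f$ must still be conformal, with a starlike image.

\begin{prop}\label{prop:starlike}
Let $\varphi$ be a deformed exponential which is continuously differentiable on $\mathbb{R}$. Suppose that conclusion \textup{(i)} of Theorem~\ref{thm:lieb} holds in all dimensions. Then either $\varphi(u)=Ce^{\lambda u}$, or $a_\varphi>-\infty$ and $f$ extends to a conformal map of $\HH$ onto a domain which is starlike with respect to the boundary point $a_\varphi$.
\end{prop}

\begin{proof}
The function $\chi(x)=1/f'(x)=\lim_{k\downarrow0}(\varphi(f(x)+k)-x)/k$ is concave and positive, so $\chi(x)/x$ is non-increasing. Moreover, $\chi(0+)=\varphi'(a_\varphi+)=0$.

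We need a second-order expansion that uses only one derivative. Write $g[x,y]=(g(x)-g(y))/(x-y)$. Consider a Hermitian curve
\[
N_t=N+tN_1+t^2N_2+o(t^2),\qquad N=\begin{pmatrix}P&0\\0&c\end{pmatrix},\quad N_1=\begin{pmatrix}0&v\\v^*&0\end{pmatrix},
\]
with $P>cI$. Put $z=(P-cI)^{-1}v$ and $Y=\bigl(\begin{smallmatrix}0&z\\-z^*&0\end{smallmatrix}\bigr)$. Then $YN-NY=-N_1$, and so
\[
e^{tY}N_te^{-tY}=N+t^2\bigl(N_2+\tfrac12(YN_1-N_1Y)\bigr)+o(t^2).
\]
A continuously differentiable $g$ defines a differentiable matrix function \cite[Ch.~V]{Bhatia}. Hence $g(N_t)$ has an expansion of the same form, with $v$ replaced by $g[P,c]v$, and
\begin{equation}
\Tr g(N_t)=\Tr g(N)+t^2\bigl(\Tr g'(N)N_2+\langle v,g'[P,c]v\rangle\bigr)+o(t^2).\label{eq:second}
\end{equation}

Fix $y>0$, a matrix $A>yI$ and a vector $w$, and let $A_t=\bigl(\begin{smallmatrix}A&tw\\tw^*&y\end{smallmatrix}\bigr)$. Expand $f(A_t)$ as above, and apply \eqref{eq:second} with $g=\varphi$. For $r\in[0,1]$ we find
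\[
\Tr\varphi\bigl(rf(A_t)+(1-r)f(A_0)\bigr)=\Tr A_0+t^2\bigl(rb_0+r^2\langle w,h_y(A)w\rangle\bigr)+o(t^2),
\]
where $h_y(x)=f[x,y]\,\chi[x,y]$ and $b_0$ does not depend on $r$. The case $r=1$ shows that $b_0=-\langle w,h_y(A)w\rangle$. For $r=1/2$, the left side is concave in $(A,w)$ by hypothesis. It follows that $\langle w,h_y(A)w\rangle$ is jointly convex in $(A,w)$.

Let $y\downarrow0$, after dividing by $|f(y)|$ if $a_\varphi=-\infty$. Then $\langle w,h(A)w\rangle$ is jointly convex on $\PP_n\times\mathbb{C}^n$, where
\[
h(x)=\frac{\chi(x)}{x^2}\quad\text{if }a_\varphi=-\infty,\qquad h(x)=\frac{(f(x)-a_\varphi)\chi(x)}{x^2}\quad\text{otherwise}.
\]
Consequently $\langle v,h(A)^{-1}v\rangle=\max_w\{2\re\langle v,w\rangle-\langle w,h(A)w\rangle\}$ is concave in $A$. By (F1), $s(x)=1/(xh(x))$ is Stieltjes. If $a_\varphi=-\infty$, then both $x/\chi(x)$ and $\chi(x)/x$ are non-increasing. So $\chi(x)=\lambda x$ and $\varphi(u)=Ce^{\lambda u}$.

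If $a_\varphi>-\infty$, then $s(x)=xf'(x)/(f(x)-a_\varphi)\in(0,1]$ by concavity. In \eqref{eq:stieltjes} we therefore have $0<b+\int\nu(dt)/t\leq1$. The function $\ell=\log(f-a_\varphi)$ extends to the slit plane as a primitive of $s(z)/z$. On $\HH$,
\[
\im\ell(z)=b\arg z+\int\bigl(\arg z-\arg(z+t)\bigr)\frac{\nu(dt)}t\in(0,\pi).
\]
In the variable $\zeta=-1/z\in\HH$, the derivative $d\ell/d\zeta=zs(z)$ has positive imaginary part. Integrating along segments shows that $\ell$ is one-to-one, and hence so is $f=a_\varphi+e^\ell$.

Finally, the holomorphic vector field $\dot\zeta=-1/(zs(z))$ has positive imaginary part on $\HH$. The trajectories of such a field exist in $\HH$ for all positive times \cite{BP}. Along them $\dot\ell=-1$, so $f$ runs through the whole segment from its initial value towards $a_\varphi$. Thus $f(\HH)$ is starlike with respect to $a_\varphi$.
\end{proof}

\section{Conclusions}

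On a finite set every deformed exponential defines a generalized R\'{e}nyi divergence, but quantum data processing is much more selective. For the Petz quantization with $u_0=1$ and order in $(0,1)$, it holds exactly when $\varphi^{-1}$ maps the upper half-plane conformally onto a convex domain. Each such $\varphi$ satisfies the existence condition \eqref{eq:growth}, has order-preserving matrix mixtures, and obeys a deformed version of Lieb's concavity theorem. All our results concern matrices; infinite-dimensional algebras are not treated. For the concavity theorem taken by itself, a gap remains between the sufficient condition (a convex image) and the necessary one proved for continuously differentiable $\varphi$ (a starlike image).

\begin{thebibliography}{99}

\bibitem{Renyi} A. R\'{e}nyi, On measures of entropy and information, in: Proc. 4th Berkeley Sympos. Math. Statist. and Prob., Vol. I, 1961, pp. 547--561.

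\bibitem{Erven} T. van Erven, P. Harremo\"{e}s, R\'{e}nyi divergence and Kullback--Leibler divergence, IEEE Trans. Inform. Theory 60 (2014) 3797--3820.

\bibitem{Lieb} E. H. Lieb, Convex trace functions and the Wigner--Yanase--Dyson conjecture, Adv. Math. 11 (1973) 267--288.

\bibitem{Uhlmann} A. Uhlmann, Relative entropy and the Wigner--Yanase--Dyson--Lieb concavity in an interpolation theory, Comm. Math. Phys. 54 (1977) 21--32.

\bibitem{Petz} D. Petz, Quasi-entropies for finite quantum systems, Rep. Math. Phys. 23 (1986) 57--65.

\bibitem{Naudts} J. Naudts, Deformed exponentials and logarithms in generalized thermostatistics, Physica A 316 (2002) 323--334.

\bibitem{Vigelis2013} R. F. Vigelis, C. C. Cavalcante, On $\varphi$-families of probability distributions, J. Theoret. Probab. 26 (2013) 870--884.

\bibitem{Vigelis2020} R. F. Vigelis, L. H. F. de Andrade, C. C. Cavalcante, Conditions for the existence of a generalization of R\'{e}nyi divergence, arXiv:2008.04466 (2020).

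\bibitem{Souza} D. C. de Souza, R. F. Vigelis, C. C. Cavalcante, Geometry induced by a generalization of R\'{e}nyi divergence, Entropy 18 (2016) 407.

\bibitem{Andrade} L. H. F. Andrade, R. F. Vigelis, C. C. Cavalcante, A generalized quantum relative entropy, Adv. Math. Commun. 14 (2020) 413--422.

\bibitem{VigelisProp} R. F. Vigelis, L. H. F. de Andrade, C. C. Cavalcante, Properties of a generalized divergence related to Tsallis relative entropy, arXiv:1810.09503 (2018).

\bibitem{Epstein} H. Epstein, Remarks on two theorems of E. Lieb, Comm. Math. Phys. 31 (1973) 317--325.

\bibitem{CarlenLieb} E. A. Carlen, E. H. Lieb, A Minkowski type trace inequality and strong subadditivity of quantum entropy II: convexity and concavity, Lett. Math. Phys. 83 (2008) 107--126.

\bibitem{Hansen2015} F. Hansen, Golden--Thompson's inequality for deformed exponentials, J. Stat. Phys. 159 (2015) 1300--1305.

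\bibitem{HansenZhang} F. Hansen, Z. Zhang, Characterisation of matrix entropies, Lett. Math. Phys. 105 (2015) 1399--1411.

\bibitem{BMW} L. Brickman, T. H. MacGregor, D. R. Wilken, Convex hulls of some classical families of univalent functions, Trans. Amer. Math. Soc. 156 (1971) 91--107.

\bibitem{KuboAndo} F. Kubo, T. Ando, Means of positive linear operators, Math. Ann. 246 (1980) 205--224.

\bibitem{LimPalfia} Y. Lim, M. P\'{a}lfia, Matrix power means and the Karcher mean, J. Funct. Anal. 262 (2012) 1498--1514.

\bibitem{LimPalfiaFlow} Y. Lim, M. P\'{a}lfia, Strong law of large numbers for the $L^1$-Karcher mean, J. Funct. Anal. 279 (2020) 108672.

\bibitem{AMY} J. Agler, J. E. McCarthy, N. J. Young, Operator monotone functions and L\"{o}wner functions of several variables, Ann. of Math. 176 (2012) 1783--1826.

\bibitem{NS} M. Nussbaum, A. Szko\l{}a, The Chernoff lower bound for symmetric quantum hypothesis testing, Ann. Statist. 37 (2009) 1040--1057.

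\bibitem{Bhatia} R. Bhatia, Matrix Analysis, Springer, New York, 1997.

\bibitem{SSV} R. L. Schilling, R. Song, Z. Vondra\v{c}ek, Bernstein Functions, 2nd Edition, De Gruyter, Berlin, 2012.

\bibitem{Hansen1980} F. Hansen, An operator inequality, Math. Ann. 246 (1980) 249--250.

\bibitem{Choi} M.-D. Choi, A Schwarz inequality for positive linear maps on $C^*$-algebras, Illinois J. Math. 18 (1974) 565--574.

\bibitem{Duren} P. L. Duren, Univalent Functions, Springer, New York, 1983.

\bibitem{TBM} C. Tsallis, G. Bemski, R. S. Mendes, Is re-association in folded proteins a case of nonextensivity?, Phys. Lett. A 257 (1999) 93--98.

\bibitem{Ferguson} T. S. Ferguson, A Bayesian analysis of some nonparametric problems, Ann. Statist. 1 (1973) 209--230.

\bibitem{CR} D. M. Cifarelli, E. Regazzini, Distribution functions of means of a Dirichlet process, Ann. Statist. 18 (1990) 429--442.

\bibitem{Tropp} J. A. Tropp, From joint convexity of quantum relative entropy to a concavity theorem of Lieb, Proc. Amer. Math. Soc. 140 (2012) 1757--1760.

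\bibitem{LR} A. Lesniewski, M. B. Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, J. Math. Phys. 40 (1999) 5702--5724.

\bibitem{BP} E. Berkson, H. Porta, Semigroups of analytic functions and composition operators, Michigan Math. J. 25 (1978) 101--115.

\end{thebibliography}

\end{document}
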